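# Exact Reproduction of Distributions by SMOTE at a Finite Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

SMOTE is a standard remedy for class imbalance, and its synthetic variable $Z$ is known to approach the data variable $X$ as the sample size $n$ grows. In this paper, we ask whether $Z$ can have exactly the law of $X$ at a finite $n$. We prove that this happens for some density at every sample size, every neighbor rank $k$, and every dimension. We then determine the tails of all such laws. For $k\le n-2$, the probability $P(|X|>t)$ is asymptotic to an explicit multiple of $(\log t)^{-1/(n-k-1)}$. For the same ranks, we find the least error attainable under compact support, with its sharp constant. Finally, we show that no rank is uniformly best. Each rank beats all others by an arbitrary factor for some density on $[-1,1]$, and there is a single continuous law for which every rank is best at infinitely many sample sizes.

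## 1 Introduction

When one class is rare, a classifier is often trained after synthetic members of that class have been added to the data. The Synthetic Minority Over-sampling Technique (SMOTE) [1] creates such a point $Z$ by choosing an observation, called the seed, and moving a uniform fraction of the way toward one of its neighbors. A plain copy of the seed would have the law of the data variable $X$. Any difference between the laws of $Z$ and $X$ is therefore a bias caused by interpolation.

Kamalov, Sulieman and Pedrycz [2] study this bias for SMOTE-$k$, which always uses the neighbor of rank $k$. They prove that $Z$ approaches its seed as $n\to\infty$ and observe that the distance between the two increases with $k$. They also compare the laws of $Z$ and $X$ numerically, in Kolmogorov–Smirnov (KS) distance, Kullback–Leibler (KL) divergence and Wasserstein distance. They recommend $k=1$.

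This raises a question: **is there a distribution for which the bias is already zero at a finite $n$, and can this happen at a rank other than 1?** For $n=2$ there is no neighbor to select, and a theorem of Van Assche [8] shows that the only nondegenerate solutions on the line are the Cauchy laws. We answer the question for all $n$ and $k$. Our contributions are the following.

1. **Existence.** For every $n$, $k$ and dimension, some density is reproduced exactly (Theorem 3.1).

2. **Tail Behavior.** For $k\le n-2$, every nondegenerate law reproduced by SMOTE-$k$ satisfies
$$P(|X|>t)\sim\Big[(n-k-1)\binom{n-1}{k-1}\log t\Big]^{-1/(n-k-1)}.$$
For $k=n-1$, the tail is a power law of index $n-1$ (Theorem 3.2). The law thus determines both $n$ and $k$.

3. **Compact Support.** Let $k\le n-2$. Among laws whose diameter is at most $R$ times the radius of their most concentrated half, the least total variation error is asymptotic to an explicit multiple of $(\log R)^{-(n-k)/(n-k-1)}$ (Theorem 3.3).

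4. **Choice of Rank.** Every rank is the unique best one, in KS distance and KL divergence, for some density on $[-1,1]$ (Theorem 4.1). For a generic law on $[0,1]$, every rank is best in Wasserstein distance for infinitely many $n$ (Theorem 4.2).

The results also cover the usual algorithm, which picks one of the $K$ nearest neighbors at random. They show that a preference for small ranks must rest on assumptions about the data.

Section 2 reviews earlier work. Section 3 constructs and describes the exactly reproduced laws, Section 4 compares ranks, and Section 5 concludes.

## 2 Background

Elreedy, Atiya and Kamalov [3] expressed the density of $Z$ as an integral. Sakho, Malherbe and Scornet [4] proved convergence in distribution when $K/n\to0$. They also showed that the density of $Z$ vanishes at the boundary when $X$ has a density bounded above and below on a ball, so such laws are not reproduced exactly. Ahmad et al. [5] and Xia and Klusowski [6] obtained upper bounds on the cost of SMOTE for learning. Lyu et al. [7] bounded its loss bias from below under a non-cancellation condition. To our knowledge, the equation $Z\overset{d}{=}X$ has not been studied for SMOTE.

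The closest result is that of Van Assche [8]. A point uniformly distributed between two independent copies of a real variable $X$ has the law of $X$ if and only if $X$ is Cauchy or constant. Later work treats other weight distributions [9, 10] and Dirichlet means in $\mathbb R^d$ [11]. Weighted sums whose weights are independent of the summands belong to the theory of the smoothing transform [12, 13]. That theory does not cover SMOTE, where the data decide which points are combined.

We borrow three ideas. The test function in Lemma 4 is modeled on Van Assche's Stieltjes transform identity. The normalization in Lemma 2 is that of concentration-compactness [14]. The last step for the farthest neighbor is an elementary case of Goldie's implicit renewal argument [15].

## 3 Main Results

Let $X$ have law $\mu$ on $\mathbb R^d$, and let $X_1,\dots,X_n$ be i.i.d. copies, with $n\ge2$. We write $B(z,r)$ for the closed Euclidean ball, $u(t)=P(|X|>t)$, and $d_{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. By exchangeability we may take $X_1$ as the seed.

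> **Algorithm 1: SMOTE with rank $\kappa$**
>
> **Input:** the sample and a rank $\kappa\in\{1,\dots,n-1\}$.
> 1. Choose $J\ge2$ such that $|X_J-X_1|$ is the $\kappa$-th smallest of the distances $|X_j-X_1|$, $j\ge2$. Put $Y=X_J$.
> 2. Draw $\lambda\sim U(0,1)$ independently of everything else.
> 3. Return $Z=(1-\lambda)X_1+\lambda Y$.

SMOTE-$k$ is the case $\kappa=k$. To cover Section 3.1 at the same time, we allow $\kappa$ to be random and independent of the sample. Put $w_j=P(\kappa=j)$, let $k$ be the largest $j$ with $w_j>0$, and define
$$m=n-k,\qquad c=w_k\binom{n-1}{k-1},\qquad \alpha=(n-1)w_{n-1}.$$

As in [2], the law of $Z$ includes the randomness of the sample. We denote it by $T\mu$ when ties are broken uniformly. The map $T$ commutes with translations, dilations and orthogonal maps. We call $\mu$ **exact** if it is not a point mass and $Z$ has law $\mu$ under some, possibly randomized, tie-breaking rule.

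The rule is irrelevant if $\mu$ is *tie-free*, meaning that sample points equidistant from $X_1$ almost surely coincide. Laws with densities and atomless laws on the line are tie-free. So are atomless laws that are *isotropic*, that is, invariant under orthogonal maps. Indeed, for $d\ge2$, a sphere centered at $X_1\ne0$ meets each sphere centered at $0$ in a set of surface measure zero.

We begin with a bound on how much of a segment can lie in a ball.

**Lemma 1.** *For $x,y,z\in\mathbb R^d$ and $r>0$,*
$$P\big((1-\lambda)x+\lambda y\in B(z,r)\big)\le\frac{2r}{\max\{|x-z|,|y-z|\}}.$$

*Proof.* By symmetry, suppose that the maximum is $D=|x-z|$. We may assume $D>2r$. The event implies $D-r\le\lambda|y-x|\le D+r$. The probability of this is largest when $|y-x|=D+r$, where it equals $2r/(D+r)$. ∎

Both endpoints can lie in $B(z,R)$ only if $X_1$ and at least one other sample point do. Lemma 1 therefore gives
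$$P\big(Z\in B(z,r)\big)\le v-v(1-v)^{n-1}+\frac{2r}{R},\qquad v=\mu(B(z,R)).\tag{1}$$
If $\mu$ is exact, letting $r\to0$ and then $R\to0$ shows that $\mu(\{z\})\in\{0,1\}$. Hence exact laws are atomless.

For any atomless $\mu$ we have $Y\ne X_1$ almost surely. Then $|Z|^2$ is a nonconstant polynomial in $\lambda$, so $|Z|$ has a density. In particular, $|X|$ has a density under every exact law.

Define the *spread* of $\mu$ by
$$s(\mu)=\inf\{r:\ \mu(B(z,r))\ge1/2\text{ for some }z\}.$$
It is positive when $\mu$ is atomless.

**Lemma 2.**

*(a) If $\mu_i\to\mu$ weakly, then every subsequential limit of $T\mu_i$ is the law of $Z$ generated from $\mu$ under some tie-breaking rule. If $\mu$ is tie-free, then $T\mu_i\to T\mu$.*

*(b) Suppose that $s(\mu_i)=1$ and $d_{TV}(T\mu_i,\mu_i)\to0$. After translations, a subsequence of $(\mu_i)$ converges weakly to an exact law. No translations are needed if the $\mu_i$ are isotropic.*

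*Proof.* (a) The joint laws of $(X_1,\dots,X_n,\kappa,J,\lambda)$ are tight. The independence relations pass to weak limits, and so does the closed condition in Step 1 of the algorithm. Finally, $Z$ is a continuous function of this vector.

(b) Translate so that $\mu_i(B(0,2))\ge1/2$. By Helly's theorem, along a subsequence $\mu_i(B(0,r))\to v(r)$ for all $r$. Put $v_*=\lim_{r\to\infty}v(r)\ge1/2$. From (1),
$$v(r)\le v(R)-v(R)(1-v(R))^{n-1}+2r/R.$$
Letting $R\to\infty$ and then $r\to\infty$ gives $v_*(1-v_*)^{n-1}\le0$. Thus $v_*=1$, and the subsequence is tight.

Let $\mu$ be a weak limit. Balls of radius $1/2$ have $\mu_i$-mass below $1/2$, so $\mu$ is not a point mass. It is exact by (a).

In the isotropic case, let $z_i$ be the centers used for the translations. By tightness, the original laws give mass above $1/2$ to $B(z_i,r)$ for a fixed $r$. They give the same mass to $B(-z_i,r)$. These balls must intersect, so $|z_i|\le r$, and we may pass to a subsequence on which $z_i$ converges. ∎

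**Theorem 3.1.** *For every $d\ge1$, every $n\ge2$ and every law of $\kappa$, there is an isotropic exact law with a density on $\mathbb R^d$.*

*Proof.* Let $\nu$ be uniform on $B(0,1)$, and fix $\varepsilon\in(0,1)$. We first solve the perturbed equation
$$\mu_\varepsilon=(1-\varepsilon)T\mu_\varepsilon+\varepsilon\nu.\tag{2}$$
Choose $\gamma\in(0,1)$ so small that $\theta=(1-\varepsilon)2^\gamma/(1-\gamma)<1$, and put $C=1/(1-\theta)$. Let $\mathcal K$ consist of the isotropic laws on $B(0,1)$ that give mass at most $Cr^\gamma$ to every open ball of radius $r$, for all $r>0$. This set is convex and weakly compact. It contains $\nu$, since $\nu(B(z,r))\le r^\gamma$. Its members are tie-free, so $T$ is continuous on $\mathcal K$.

For $\mu\in\mathcal K$, Lemma 1 gives
$$T\mu(B(z,r))\le E\min\Big\{1,\frac{2r}{|X-z|}\Big\}=\int_0^1P\Big(|X-z|<\frac{2r}{\xi}\Big)d\xi\le\frac{C(2r)^\gamma}{1-\gamma}.$$
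Since $\theta C+1=C$, the map $\mu\mapsto(1-\varepsilon)T\mu+\varepsilon\nu$ sends $\mathcal K$ into itself. By the Schauder–Tychonoff theorem it has a fixed point $\mu_\varepsilon$.

Equation (2) implies $d_{TV}(T\mu_\varepsilon,\mu_\varepsilon)\le\varepsilon$, and this distance is unchanged by dilation. Dilate $\mu_\varepsilon$ to have spread 1 and let $\varepsilon\to0$. Lemma 2(b) yields an isotropic exact law. Its radial part has a density, and hence so does the law itself. ∎

The laws $\mu_\varepsilon$ will be used again. Since $|Z|$ has a density, (2) shows that each of them has a density bounded away from zero on its support $B(0,1)$.

We next describe all exact laws, with no symmetry assumed. We will use the following observation about outliers.

**(O)** Suppose that $|X_i|>t$ and that all other sample points have norm at most $t/3$. Then $X_i$ is the strictly farthest point from each of the others. It is therefore an endpoint of the segment if and only if $i=1$ or $\kappa=n-1$. Moreover, $\sum_{i=1}^nP(i=1\text{ or }\kappa=n-1)=1+\alpha$.

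**Lemma 3.** *If $\mu$ is exact, then $E|X|^p=\infty$ for every $p>\alpha$.*

*Proof.* Suppose that $E|X|^p<\infty$ for some $p>\alpha$.

**Case 1: $X$ is bounded.** Let $R=\operatorname{ess\,sup}|X|$ and $t<R$. If $|Z|>t$, then one endpoint has norm above $t$. If the other has norm $b$ and weight $\xi\in\{\lambda,1-\lambda\}$, then $t<(1-\xi)R+\xi b$. A union bound over the $2(n-1)$ ordered pairs of possible endpoints gives
$$u(t)=P(|Z|>t)\le2(n-1)\,u(t)\,E\min\Big\{1,\frac{R-t}{R-|X|}\Big\}.$$
The expectation tends to zero as $t\uparrow R$, because $P(|X|=R)=0$. Since $u(t)>0$, this is a contradiction.

**Case 2: $X$ is unbounded.** Put $Q(t)=E(|X|-t)_+^p=E(|Z|-t)_+^p\in(0,\infty)$. Let $X_i$ have the largest norm in the sample, so that $|Z|\le|X_i|$. Samples in which another point has norm above $t/3$ contribute at most $n^2u(t/3)Q(t)$ to $E(|Z|-t)_+^p$.

On the remaining samples with $|Z|>t$, the point $X_i$ is an endpoint, and $|Z|-t\le\xi(|X_i|-t)$, where $\xi$ is its uniform weight. By (O),
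$$Q(t)\le\Big(\frac{1+\alpha}{1+p}+n^2u(t/3)\Big)Q(t).$$
This is false for large $t$. ∎

For $k\le n-2$ we have $\alpha=0$, so no positive moment is finite. The next lemma compares the mass that SMOTE carries inward across a large radius with the mass that it carries outward. Define
$$\psi(x)=\frac1{(1+|x|)^2},\qquad\omega(x)=\frac{|x|}{(1+|x|)^2},$$
$$H(t)=E\frac{|X|}{t+|X|},\qquad a(t)=-tH'(t)=E\,\omega(X/t).$$

**Lemma 4.** *Let $k\le n-2$, and let $\mu_i$ converge weakly to an exact law. For each $\eta>0$ there are $i_0,t_0$ such that, for $i\ge i_0$, $t\ge t_0$, $X\sim\mu_i$ and any tie-breaking rule,*
$$\Big|E\psi(X/t)-E\psi(Z/t)-\big(cH(t)^m-a(t)\big)\Big|\le\eta\big(cH(t)^m+a(t)\big).\tag{3}$$

*Proof.* All limits below are taken as $\min(i,t)\to\infty$. By tightness, $u=u(t)$ and $H=H(t)$ tend to zero.

The function $ta(t)=E[|X|(1+|X|/t)^{-2}]$ is nondecreasing in $t$. For fixed $t$, it converges to its value under the limit law. That value tends to infinity with $t$, since the limit law has infinite mean by Lemma 3. Therefore $1/t=o(a)$.

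Call $X_j$ *accompanied* if $|X_j|\le3|X_l|$ for some $l\ne j$. Let $W$ be the sum of $\omega(X_j/t)$ over the accompanied points. For any $r>0$, splitting according to whether $|X_j|\le r$ gives
$$EW\le nr/t+n^2u(r/3)\,a.$$
By tightness, $u(r/3)$ is uniformly small for large $r$. Hence $EW=o(a)$.

The point $Y$ is always accompanied. Indeed, since $\kappa\le n-2$, there is $l\notin\{1,J\}$ with $|Y-X_1|\le|X_l-X_1|$, and then $|Y|\le2|X_1|+|X_l|$.

We have $\int_0^1\psi((1-\lambda)x)\,d\lambda=(1+|x|)^{-1}=\psi(x)+\omega(x)$. Consequently,
$$E\psi(X/t)-E\psi(Z/t)=E\Delta(X_1/t,Y/t)-a,\tag{4}$$
where
$$\Delta(x,y)=\frac1{1+|x|}-\int_0^1\psi((1-\lambda)x+\lambda y)\,d\lambda.$$
We claim that
$$\big|\Delta(x,y)-\mathbf 1_{\{|x|\le1<|y|\}}\big|\le8\omega(y)+8\omega(x)\mathbf 1_{\{|x|\le|y|\}}.\tag{5}$$
By Lemma 1, the integral in $\Delta$ is at most $\int_0^\infty\frac{2r}{|y|}\frac{2}{(1+r)^3}\,dr=2/|y|$. There are three cases.

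- If $|y|\le1$, then $|\Delta|\le|y|$, because $\psi$ is 2-Lipschitz.
- If $|x|\le1<|y|$, then $|\Delta-1|\le|x|+2/|y|$.
- If $|x|,|y|>1$, then $|\Delta|\le2/\min\{|x|,|y|\}$.

Since $\omega(x)\ge\frac14\min\{|x|,1/|x|\}$, each case gives (5). The point $X_1$ is accompanied whenever $|X_1|\le|Y|$. Thus
$$E\Delta(X_1/t,Y/t)=P(|X_1|\le t<|Y|)+o(a).$$

Let $M$ be the $\kappa$-th smallest of $|X_2|,\dots,|X_n|$. A point attaining $M$ is accompanied, again because $\kappa\le n-2$. Each distance $|X_j-X_1|$ is within $|X_1|$ of $|X_j|$, so $\big||Y|-M\big|\le2|X_1|$. If exactly one of the events $\{|X_1|\le t<|Y|\}$ and $\{|X_1|\le t<M\}$ occurs, then $\max\{|Y|,M\}\in(t,3t]$, and so $W\ge3/16$. Their probabilities therefore differ by $o(a)$.

By independence,
$$P(|X_1|\le t<M)=(1-u)\sum_{j\le k}w_j\,P\big(\mathrm{Bin}(n-1,u)\ge n-j\big)=(1+o(1))\,cu^m.$$
Finally, $\big|\mathbf 1_{\{|x|>1\}}-|x|/(1+|x|)\big|\le2\omega(x)$, so
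$$|u-H|\le2a.\tag{6}$$
Since $m\ge2$, this gives $u^m=H^m+o(a)$. Substitution in (4) proves (3). ∎

**Theorem 3.2.** *Let $\mu$ be any exact law on $\mathbb R^d$, and let $t\to\infty$.*

*(a) If $k\le n-2$, then $P(|X|>t)\sim\big((m-1)\,c\log t\big)^{-1/(m-1)}$. In particular, $E\log(1+|X|)=\infty$.*

*(b) If $k=n-1$, then $P(|X|>t)\sim At^{-\alpha}$ for some $A\in(0,\infty)$.*

*Proof.* **Case 1: $k\le n-2$.** Lemma 4 with $\mu_i=\mu$ gives $a\sim cH^m$. Hence
$$\frac{d}{d\log t}H^{1-m}=(m-1)\frac{a}{H^m}\longrightarrow(m-1)c,$$
and $H^{1-m}\sim(m-1)c\log t$. Since $a=o(H)$, (6) gives $u\sim H$.

**Case 2: $k=n-1$.** Put
$$G(t)=P(\lambda|X|>t)=E\,u(t/\lambda)=t\int_t^\infty u(r)r^{-2}\,dr.$$
Then $0\le G\le u$, and $tG'=G-u$ because $u$ is continuous. For $0<\tau\le t/3$, separate the samples according to whether two or more points have norm above $\tau$. Observation (O) and the triangle inequality give
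$$(1+\alpha)(1-u(\tau))^{n-1}G(t+\tau)\le u(t)\le(1+\alpha)G(t-\tau)+n^2u(\tau)^2.\tag{7}$$

We first show that $u(t)=O(t^{-p})$ for all $p<\alpha$. Fix $\beta\in(1,1+\alpha)$ and $\theta>1$. With $\tau$ fixed and large, (7) gives $u(t)\ge\beta\,E\,u(\theta t/\lambda)$ for all $t\ge t_0$, for some $t_0$. Iterating $N$ times with independent uniform variables $\lambda_j$,
$$1\ge\beta^NP\big(\lambda_1\cdots\lambda_N\ge e^{-N/\beta}\big)\,u\big(t_0\theta^Ne^{N/\beta}\big).$$
The probability equals $P(\mathrm{Poisson}(N/\beta)\ge N)$, which is at least $e^{-N/\beta}(N/\beta)^N/N!$. Using $N!\le e\sqrt N(N/e)^N$, we obtain
$$u\big(t_0\theta^Ne^{N/\beta}\big)\le e\sqrt N\,e^{-N(1-1/\beta)}.$$
Thus $u(t)=O(t^{-p})$ whenever $p<(\beta-1)/(1+\beta\log\theta)$. This bound on $p$ can be made arbitrarily close to $\alpha$.

Now take $\tau=t^{3/4}$ in (7) and use $|G'|\le u/t$. For $p$ close enough to $\alpha$ and some $\gamma>0$,
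$$u(t)-(1+\alpha)G(t)=O\big(t^{-p-1/4}+t^{-3p/2}\big)=O(t^{-\alpha-\gamma}).$$
It follows that $(t^\alpha G)'=t^{\alpha-1}\big((1+\alpha)G-u\big)=O(t^{-1-\gamma})$. Hence $u(t)=At^{-\alpha}+O(t^{-\alpha-\gamma})$ for some $A\ge0$. Lemma 3 excludes $A=0$. ∎

For example, every law that is exact for SMOTE-1 on three observations has $P(|X|>t)\sim1/\log t$, in any dimension.

**Corollary 1.** *A law is exact for SMOTE-$k$ at sample size $n$ for at most one pair $(n,k)$.*

*Proof.* A power tail forces $k=n-1$, and its index is $n-1$. A logarithmic tail determines $m$ through its exponent and $c=\binom{n-1}{m}$ through its constant. For fixed $m$, this coefficient is strictly increasing in $n$. ∎

No compactly supported law is exact, so it is natural to ask how close such a law can come. Define
$$\delta(R)=\inf\big\{d_{TV}(T\mu,\mu):\ 0<\operatorname{diam}(\operatorname{supp}\mu)\le R\,s(\mu)\big\}.$$

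**Theorem 3.3.** *Fix $d$, $n$ and the law of $\kappa$, with $k\le n-2$. As $R\to\infty$,*
$$\delta(R)\sim\Big(\frac{L}{\log R}\Big)^{m/(m-1)},\qquad L=\frac{\pi}{m\,c^{1/m}\sin(\pi/m)}.$$

*Proof.* Both bounds use the identity
$$\int_0^\infty\frac{dx}{cx^m+\varepsilon}=L\,\varepsilon^{-(m-1)/m}.\tag{8}$$

**Upper bound.** Let $X$ have the law $\mu_\varepsilon$ from (2), dilated by $r_\varepsilon=1/s(\mu_\varepsilon)$. By Lemma 2(b), every sequence $\varepsilon\to0$ has a subsequence along which these laws converge to an exact law. Equation (2) can be written as $\mu_\varepsilon-T\mu_\varepsilon=\frac{\varepsilon}{1-\varepsilon}(\nu-\mu_\varepsilon)$. Therefore
$$E\psi(X/t)-E\psi(Z/t)=\frac{\varepsilon}{1-\varepsilon}\Big(\int\psi(r_\varepsilon x/t)\,\nu(dx)-E\psi(X/t)\Big).$$
For large $t_0$, the bracket is uniformly close to $-1$ on $t_0\le t\le r_\varepsilon/t_0$. Given $\eta\in(0,1)$, Lemma 4 thus provides a $t_0$ such that, for small $\varepsilon$ in the subsequence,
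$$a(t)\ge(1-\eta)\big(cH(t)^m+\varepsilon\big)$$
on this range. Integrating, with $a(t)\,dt/t=-dH$, and using (8), we get
$$\log(r_\varepsilon/t_0^2)\le(1-\eta)^{-1}L\,\varepsilon^{-(m-1)/m}.$$
This also holds when the range is empty. Since the original sequence was arbitrary, $\log(2r_\varepsilon)\le(L+o(1))\,\varepsilon^{-(m-1)/m}$ as $\varepsilon\to0$.

Given a large $R$, choose $\varepsilon$ so that $(1+\eta)L\,\varepsilon^{-(m-1)/m}=\log R$. Then $2r_\varepsilon\le R$, and so $\delta(R)\le\varepsilon$.

**Lower bound.** Let $R_i\to\infty$, and choose $\mu_i$ admissible for $R_i$ with
$$\delta_i=d_{TV}(T\mu_i,\mu_i)\le\delta(R_i)+1/R_i.$$
Then $\delta_i\to0$, and $\delta_i>0$ by Lemma 3. After dilating, translating and passing to a subsequence as in Lemma 2(b), the $\mu_i$ converge to an exact law and are supported in $B(0,R_i+2)$.

Since $0\le\psi\le1$, we have $|E\psi(X/t)-E\psi(Z/t)|\le\delta_i$. By Lemma 4, there is a $t_0$ such that, for large $i$ and all $t\ge t_0$,
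$$a(t)\le(1+\eta)\big(cH(t)^m+\delta_i\big).$$
Put $t_i=(R_i+2)/\delta_i$. Then $H(t_i)\le\delta_i=o(\delta_i^{1/m})$, whereas $H(t_0)$ has a positive limit. Hence, by (8),
$$(1+\eta)\log\frac{t_i}{t_0}\ge\int_{H(t_i)}^{H(t_0)}\frac{dx}{cx^m+\delta_i}=(L+o(1))\,\delta_i^{-(m-1)/m}.$$
The term $\log(1/\delta_i)$ on the left is negligible compared with the right side. Since $\eta$ and the sequence $R_i$ were arbitrary, the lower bound follows. ∎

### 3.1 General SMOTE

The usual algorithm, SMOTE-$K$, takes $\kappa$ uniform on $\{1,\dots,K\}$. All the results above apply with $k=K$ and $w_K=1/K$.

**Corollary 2.** *For every $d$, $n$ and $K\le n-1$, SMOTE-$K$ has an exact density. If $K\le n-2$, every exact law satisfies*
$$P(|X|>t)\sim\Big[\frac{n-K-1}{K}\binom{n-1}{K-1}\log t\Big]^{-1/(n-K-1)}.$$
*If $K=n-1$, then $P(|X|>t)\sim A/t$. For fixed $n$, no law is exact for two values of $K$.*

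*Proof.* Apply Theorems 3.1 and 3.2. For fixed $n$, different values of $K$ give tails of different orders. ∎

When $K=n-1$, the neighbor is independent of the seed, and the tail $A/t$ agrees with Van Assche's Cauchy solution. Excluding just the farthest neighbor changes its order from $1/t$ to $1/\log t$.

## 4 Optimal rank $k$

We now take $d=1$, as in [2], and write $Z_j$ for the variable generated by SMOTE-$j$. Both theorems below, and their proofs, also hold when $Z_j$ is generated by SMOTE-$K$ with $K=j$.

The distance from $Z_j$ to its seed is stochastically increasing in $j$ [2]. Our first result shows that this ordering does not carry over to the laws, even for densities on a compact interval.

**Theorem 4.1.** *Let $n\ge3$ and $1\le k\le n-1$. There is $b>0$ such that, for all sufficiently small $\varepsilon>0$, some $X$ with a symmetric density and support $[-1,1]$ satisfies*
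$$\mathrm{KS}(Z_k,X)\le\varepsilon,\qquad\mathrm{KL}(Z_k\,\|\,X)\le-\log(1-\varepsilon),$$
*while, for every $j\ne k$,*
$$\mathrm{KS}(Z_j,X)\ge b,\qquad\mathrm{KL}(Z_j\,\|\,X)\ge2b^2.$$

*Proof.* Take the law $\mu_\varepsilon$ from (2) for the algorithm generating $Z_k$. The upper bounds follow from $d_{TV}(T\mu_\varepsilon,\mu_\varepsilon)\le\varepsilon$ and $T\mu_\varepsilon\le\mu_\varepsilon/(1-\varepsilon)$.

If no $b$ works for the KS bound, then $\mathrm{KS}(Z_j,X)\to0$ for some $j\ne k$ along a sequence $\varepsilon\to0$. Dilate the laws to have spread 1, which preserves KS distances. By Lemma 2(b), a subsequence converges to a law that is exact for $k$. By Lemma 2(a), this law is also exact for $j$. This contradicts Corollary 1, or Corollary 2 for the general algorithm. Pinsker's inequality gives the KL bound. ∎

In Theorem 4.1 the law depends on $n$. One might still expect rank 1 to win eventually for each fixed law. The next theorem shows that this fails too.

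Let $e_j(n)$ be the Wasserstein-1 distance between the laws of $Z_j$ and $X$ at sample size $n$. Let $\mathcal P_0$ be the set of atomless laws with support $[0,1]$, with the weak topology. Among laws on $[0,1]$, it is defined by countably many open dense conditions: all atoms are smaller than $1/N$, and each rational open interval has positive mass. Thus $\mathcal P_0$ is a dense $G_\delta$ set and a Baire space.

**Theorem 4.2.** *Every law in a dense $G_\delta$ subset of $\mathcal P_0$ has the following property. For each $k\ge1$, there are infinitely many $n$ such that*
$$e_k(n)<e^{-\sqrt n}\min_{j\le n-1,\ j\ne k}e_j(n).\tag{9}$$

*Proof.* Fix $k$ and $N$. By Lemma 2(a), each $e_j(n)$ is continuous at every tie-free law on $[0,1]$. The laws in $\mathcal P_0$ that satisfy (9) for some $n>N$ therefore form an open set. By Baire's theorem, it suffices to show that this set is dense. By the same continuity, we may approximate by tie-free laws that have atoms.

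Let $\sigma$ be uniform on a set
$$S=\{x_1,x_1+h,\dots,x_\ell,x_\ell+h\}\subset(0,1),\qquad\ell\ge2.$$
Assume that different pairs are more than $h$ apart and that no point of $S$ is the midpoint of two others. Taking the $x_i$ generic and $h$ small shows that such laws are weakly dense.

Put $p=1/(2\ell)$ and $q=(1-p)^n$. With $\sigma$ and $k$ fixed, $\tilde O$ will denote a bound up to a factor polynomial in $n$. Let $\kappa_j$ be the rank used by $Z_j$, and set
$$g_j=P\big(\mathrm{Bin}(n-1,p)<\kappa_j\big),\qquad g=g_k.$$
The $g_j$ increase with $j$, and $g_{j+1}/g_j\to\infty$ for each fixed $j$. Also $q\le g=\tilde O(q)$.

Let $D(x)=\operatorname{dist}(x,S)$. Let $\rho$ be the measure with density $pg/D(x)$ on the part of $\bigcup_i(x_i,x_i+h)$ where $D(x)>gh$. Its mass is $\beta=g\log(1/(2g))=\tilde O(q)$. The law
$$\mu=(1-\beta)\sigma+\rho$$
is tie-free and tends to $\sigma$ as $n\to\infty$. We show that it satisfies (9) for large $n$. Consider two events.

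- $E_1$: all sample points lie in $S$, and fewer than $\kappa_j$ of the other points equal $X_1$.
- $E_2$: only $X_1$ lies outside $S$, and its nearest point of $S$ occurs at least $\kappa_j$ times in the sample.

**Case 1: $j\le k$.** Outside $E_1\cup E_2$, we have $Z_j=X_1$ except with probability at most
$$n\beta\,P\big(\mathrm{Bin}(n-2,(1-\beta)p)<k\big)+n\beta^2+\beta g=\tilde O(q^2).$$
The event $E_1$ has probability $(1-\beta)^ng_j=g_j+\tilde O(q^2)$. On it, $Y$ is the other member of the seed's pair, unless fewer than $k$ of the other sample points belong to that pair. This exception has probability $\tilde O((1-2p)^n)=\tilde O(q^2)$. On $E_2$, the neighbor $Y$ is the point of $S$ nearest to $X_1$.

Let $\varphi$ be 1-Lipschitz, and let $\Phi(x)$ be its average between $x$ and the nearest point of $S$. Uniformly in $\varphi$, we obtain
$$E\varphi(Z_j)-E\varphi(X)=g_j\Gamma(\varphi)+\int(\Phi-\varphi)\,d\rho+\tilde O(q^2),$$
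where
$$\Gamma(\varphi)=p\sum_{i=1}^\ell\Big[\frac2h\int_{x_i}^{x_i+h}\varphi(x)\,dx-\varphi(x_i)-\varphi(x_i+h)\Big].$$
On the left half of $(x_i,x_i+h)$ we have $\Phi'=(\varphi-\Phi)/D$. This half contributes
$$-pg\big[\Phi(x_i+h/2)-\Phi(x_i+gh)\big]=-pg\Big[\frac2h\int_{x_i}^{x_i+h/2}\varphi(x)\,dx-\varphi(x_i)\Big]+O(g^2)$$
to $\int(\Phi-\varphi)\,d\rho$, where the midpoint value is the limit from the left. The right half is symmetric. Summing gives $\int(\Phi-\varphi)\,d\rho=-g\Gamma(\varphi)+O(g^2)$. Therefore
$$E\varphi(Z_j)-E\varphi(X)=(g_j-g)\Gamma(\varphi)+\tilde O(q^2).$$
For $j=k$, Kantorovich–Rubinstein duality yields $e_k(n)=\tilde O(q^2)$. For $j<k$, take $\varphi=D$. Since $\Gamma(D)=h/4$ and $g_j=o(g)$, we get $e_j(n)\ge gh/5$ for large $n$.

**Case 2: $j>k$.** On $E_1$, the segment joins two distinct points of $S$. Consecutive points of $S$ are at least $h$ apart, so the average of $D$ along the segment is at least $h/4$. Hence
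$$E\,D(Z_j)\ge\frac h4(1-\beta)^ng_{k+1}\ge gh$$
for large $n$, uniformly in $j$. Since $E\,D(X)=\int D\,d\rho\le gh/2$, we get $e_j(n)\ge gh/2$.

Together, the two cases give $e_k(n)/\min_{j\ne k}e_j(n)=\tilde O(q)$. This is eventually below $e^{-\sqrt n}$. ∎

The laws in Theorem 4.2 have continuous, strictly increasing distribution functions on $[0,1]$. We do not claim that they have densities.

## 5 Conclusion

For every sample size and rank, SMOTE reproduces some density exactly. Unless the farthest neighbor is used, every nondegenerate law with this property has a logarithmic tail whose exponent and constant do not depend on the dimension. SMOTE is then biased for every nondegenerate law with a finite logarithmic moment, and Theorem 3.3 gives the least possible bias under compact support.

Our examples are far from the smooth models simulated in [2], and they do not contradict those simulations. They show that the advantage of $k=1$ cannot be deduced from neighbor distances alone. Two questions remain open. The first is which shape conditions make rank 1 optimal. The second is whether the exact law on the line is unique up to location and scale for every $(n,k)$, as the Cauchy law is for $n=2$.

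## References

[1] N. V. Chawla, K. W. Bowyer, L. O. Hall and W. P. Kegelmeyer. SMOTE: Synthetic minority over-sampling technique. *J. Artificial Intelligence Research* 16 (2002), 321–357.

[2] F. Kamalov, H. Sulieman and W. Pedrycz. Theoretical convergence of SMOTE-generated samples. arXiv:2601.01927.

[3] D. Elreedy, A. F. Atiya and F. Kamalov. A theoretical distribution analysis of synthetic minority oversampling technique (SMOTE) for imbalanced learning. *Machine Learning* 113 (2024).

[4] A. Sakho, E. Malherbe and E. Scornet. Do we need rebalancing strategies? A theoretical and empirical study around SMOTE and its variants. *AISTATS* 2026. arXiv:2402.03819.

[5] T. Ahmad, M. M. Kalan, F. Portier and G. Stupfler. Concentration and excess risk bounds for imbalanced classification with synthetic oversampling. *NeurIPS* 2025. arXiv:2510.20472.

[6] E. Xia and J. M. Klusowski. Classification imbalance as transfer learning. arXiv:2601.10630.

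[7] P. Lyu, Z. Ma, L. Zhang and A. R. Zhang. Bias-corrected data synthesis for imbalanced learning. arXiv:2510.26046.

[8] W. Van Assche. A random variable uniformly distributed between two independent random variables. *Sankhyā A* 49 (1987), 207–211.

[9] N. L. Johnson and S. Kotz. Randomly weighted averages: some aspects and extensions. *The American Statistician* 44 (1990), 245–249.

[10] H. Homei. Two-sided power random variables. arXiv:1206.1998.

[11] G. Letac and M. Piccioni. The Dirichlet curve of a probability in $\mathbb R^d$. arXiv:1405.4744.

[12] R. Durrett and T. M. Liggett. Fixed points of the smoothing transformation. *Z. Wahrsch. Verw. Gebiete* 64 (1983), 275–301.

[13] G. Alsmeyer and M. Meiners. Fixed points of the smoothing transform: two-sided solutions. *Probab. Theory Related Fields* 155 (2013), 165–199.

[14] P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 1 (1984), 109–145.

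[15] C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1 (1991), 126–166.
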